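\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{Nested Polar Codes Achieve the Shannon Limits for Weak Bernoulli Sources and Noise\\ at Almost All Dyadic Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that nested polar codes over any finite Abelian group achieve the rate-distortion function of every stationary weak Bernoulli ($\beta$-mixing) source on a finite alphabet. Followed by a short auxiliary polar block, they also achieve the capacity of every finite-alphabet channel with finite input memory and stationary weak Bernoulli noise. The original $2\times2$ transform is applied without interleaving, and no rate of mixing is assumed. The lengths are $2^n$, with $n$ in a set of density one. If the strong mixing coefficients are $O((\log k)^{-30})$, the results hold for all large $n$, with $O(N\log N)$ operations at length $N$. In contrast, there is a Bernoulli erasure process of arbitrarily small density for which uniform-input polar codes with successive cancellation achieve no positive rate.
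\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{arikan} attain the symmetric capacity of binary memoryless channels, and Korada and Urbanke \cite{korada} obtained the counterpart for lossy compression. Honda and Yamamoto \cite{honda} removed the restriction to uniform distributions. Building on multilevel polarization \cite{multilevel}, Sahebi and Pradhan \cite{nested} showed that nested polar codes over any finite Abelian group attain the rate-distortion function of every discrete memoryless source and the capacity of every discrete memoryless channel. The speed of convergence in the memoryless case has since been studied in depth; see for example \cite{gv,wd}.

Less is known in the presence of memory. After an initial result for Markov processes \cite{sasoglu}, \c{S}a\c{s}o\u{g}lu and Tal \cite{st} treated $\psi$-mixing processes. They assume that $P(A\cap B)\le\psi_kP(A)P(B)$ for all events $A,B$ separated by $k$ time steps, with $\psi_0<\infty$ and $\psi_k\to1$. They proved polarization, showed that it is fast at the low-entropy indices, and gave a periodic process that does not polarize. Lossy compression and input shaping also need control of the high-entropy indices. Shuval and Tal \cite{shuval} supplied this for processes driven by an aperiodic irreducible finite-state Markov chain. Hidden Markov models and the deletion channel are treated, with modified constructions, in \cite{gns} and \cite{deletion}. To our knowledge, \cite{st} and \cite{shuval} are the most general results for the unmodified transform under a mixing condition. Both rely on a uniform multiplicative bound on dependence. Such a bound already fails for noise bursts whose lengths have a polynomial tail.

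In this paper, both theorems of \cite{nested} are extended to weak Bernoulli processes, along a set of exponents $n=\log N$ of density one. The weak Bernoulli property asks only that the past and the distant future become independent in total variation, however slowly. It holds for all the processes of \cite{st,shuval}, and for every function of a stationary irreducible aperiodic Markov chain with countably many states \cite{bradley}. In this generality the decoder uses exact posterior probabilities, and we make no claim about the cost of computing them. A second hypothesis, strong mixing at a polylogarithmic rate, gives all large $n$ and $O(N\log N)$ complexity. Along the way we show that multilevel polarization itself needs only strong mixing, with no rate. Finally, we show that uniform-input polar codes can fail completely when the noise is Bernoulli but not weak Bernoulli. Thus periodicity is not the only obstruction.

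Memory can also be removed by an interleaver, but that changes the code. Our subject, as in \cite{st,shuval}, is the polar transform of consecutive symbols. We prove that error probabilities vanish and do not estimate how fast.

\section{Preliminaries}
\subsubsection{Mixing Conditions}
For a process $Z=(Z_t)_{t\in\mathbb Z}$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$ and all events $A$ and $B$ determined by $Z_{\le t}$ and $Z_{>t+k}$ respectively. Let $\beta(k)$ be the supremum over $t$ of the total variation distance between the law of $(Z_{\le t},Z_{>t+k})$ and the product of its two marginals. The process is \emph{strongly mixing} if $\alpha(k)\to0$. We consider two conditions, each of which implies strong mixing:
\begin{itemize}
\item[(A)] $\beta(k)\to0$ (the process is \emph{weak Bernoulli});
\item[(B)] $\alpha(k)=O((\log k)^{-30})$.
\end{itemize}
The exponent $30$ has not been optimized. Two $[0,1]$-valued functions of $Z_{\le t}$ and $Z_{>t+k}$ have covariance at most $\alpha(k)$, as one sees by integrating over their level sets.

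Let $\ell$ be a power of two. A process is \emph{$\ell$-stationary} if its law is invariant under the shift by $\ell$. The intervals $[j\ell+1,(j+1)\ell]$ are called \emph{cells}. Conditions (A) and (B), and a bound on $\beta(k)$ by a power of $1/\log k$, are preserved when each cell is passed independently through a channel.

\subsubsection{Source Model and the Rate-Distortion Function}
The source is a stationary process $X$ on a finite set $\mathcal X$. The reconstruction alphabet is given the structure of an arbitrary Abelian group $\G$ of order $q$. The distortion $d:\mathcal X\times\G\to[0,\infty)$ is extended to sequences by averaging. For $D\ge\E\min_ud(X_1,u)$, put
\begin{align*}
R_\ell(D)=\frac1\ell\min_{\E d(X_1^\ell,U_1^\ell)\le D}I(X_1^\ell;U_1^\ell).
\end{align*}
The rate-distortion function of a stationary ergodic source is $R(D)=\lim_\ell R_\ell(D)$ \cite{berger}.

\subsubsection{Channel Model and Capacity}
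The channel has input alphabet $\G$ and a finite output alphabet. Its output at time $t$ is
\begin{align}\label{eqn:channel}
Y_t=f(X_{t-r},\ldots,X_t,S_t).
\end{align}
Here $r\ge0$ is fixed, and the noise $S$ is a stationary process on a standard Borel space, independent of the input. The case of $r=0$ and i.i.d.\ noise gives all discrete memoryless channels. For $\ell>r$ put
\begin{align*}
C_\ell=\frac1\ell\max_{p_{X_1^\ell}}I(X_1^\ell;Y_{r+1}^\ell).
\end{align*}
Concatenating independent inputs shows that $\ell C_\ell$ is superadditive, so the capacity $C=\lim_\ell C_\ell$ is well defined. By Fano's inequality, no larger rate is achievable along any sequence of lengths. Error probabilities are averaged over uniform messages.

\subsubsection{Polar Codes Over Abelian Groups}
For $N=2^n$, the \emph{transform} of $u\in\G^N$ is the vector $v$ that the polar encoder with kernel $(v_1+v_2,v_2)$ maps to $u$. It is the identity for $N=1$. If the two halves of $u$ have transforms $v'$ and $v''$, then
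\begin{align}\label{eqn:transform}
v_{2i-1}=v'_i-v''_i,\qquad v_{2i}=v''_i .
\end{align}
We call these the minus step and the plus step. Note that $v_1^{2i-2}$ determines, and is determined by, the first $i-1$ symbols of $v'$ and $v''$.

For subgroups $K\le H\le\G$, fix transversals $T_{K\le H}$ of $K$ in $H$ and $T_H$ of $H$ in $\G$. Every $g\in\G$ is uniquely a sum
\begin{align}\label{eqn:split}
g=[g]_K+[g]_{T_{K\le H}}+[g]_{T_H}.
\end{align}
As in \cite{nested}, a \emph{nested polar code} assigns such a pair of subgroups to each transform symbol. The first component in \eqref{eqn:split} is frozen and the second is the message. The third is selected by the encoder and inferred by the decoder. Both parties process the symbols in order. As in \cite{honda}, we use no dither.

\subsubsection{Notation}
Logarithms are binary. We write $\Ent$ for entropy, $\bar\Ent$ for entropy rate, and $\TV$ for total variation distance, normalized to be at most one. For a distribution $\pi$ on $\G$ and $H\le\G$, let $\dist_H(\pi)$ be the least distance from $\pi$ to the uniform distribution on a coset of $H$. Let
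\begin{align*}
\kappa_H(\pi)=1-\sum_{g\in\G}\min_{h\in H}\pi(g+h),
\end{align*}
so that $1-\kappa_H(\pi)$ is the mass of the largest $H$-invariant measure below $\pi$. Both functions are translation invariant. The function $\kappa_H$ is convex, and $\kappa_H\le q\,\dist_H$.

\section{The Lossy Source Coding Problem}
Our result for sources is the following.

\begin{theorem}\label{thm:source}
Let $X$ be a stationary finite-alphabet source satisfying (A) or (B). Let $D\ge\E\min_ud(X_1,u)$ and $\gamma>0$. There is a set $\mathcal N$ of positive integers of density one and, for each $n\in\mathcal N$, a nested polar code over $\G$ of length $N=2^n$ and rate at most $R(D)+\gamma$, such that the probability of distortion above $D+\gamma$ tends to zero along $\mathcal N$.

If (B) holds, or if $\beta(k)$ is bounded by a constant times a positive power of $1/\log k$, then $\mathcal N$ contains all large integers. If (B) holds, encoding and decoding take $O(N\log N)$ arithmetic operations.
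\end{theorem}

We cut the block into segments, within which most symbols are nearly polarized. This leaves a small probability of failure for each index, which is far too large for a union bound over all indices. We show that the remaining steps of the transform absorb these failures whenever a certain iterated maximum and average of their indicators is below $1/2$. The main task, carried out in Lemma~\ref{lem:key}, is to bound this quantity for most indices simultaneously.

\subsection{Definitions and Lemmas}
Let $(U,Y)$ be an $\ell$-stationary process, with $U_t\in\G$ and $Y_t$ in a finite set $\mathcal Y$. Let $M\ge\ell$ be a power of two. The intervals $[(j-1)M+1,jM]$ are called \emph{segments}. Given a multiple $b<M/2$ of $\ell$, the first $b$ and last $b$ positions of a segment form its \emph{border}, and the others form its \emph{interior}.

Let $V_1^M$ be the transform of $U_1^M$. We use three posteriors.
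\begin{itemize}
\item $\pi_i$ is the law of $V_i$ given $(V_1^{i-1},Y_1^M)$.
\item $\pi_i^{\rm r}$ is the same law when $U$ is also revealed on the border.
\item $\pi_i^{\rm e}$ is the posterior when the border is erased. That is, let $\xi$ be independent and uniform on the border and zero elsewhere, and let $V^{\rm e}$ be the transform of $U_1^M+\xi$. Then $\pi_i^{\rm e}$ is the law of $V_i^{\rm e}$ given the earlier symbols of $V^{\rm e}$ and the interior of $Y_1^M$.
\end{itemize}
The border symbols of $U_1^M+\xi$ are uniform and independent of the whole process. Hence $V^{\rm e}$ and $\pi_i^{\rm e}$ are functions of the interior and of independent randomness.

The first lemma extends multilevel polarization to strongly mixing processes. Its supermartingale step follows \cite{st}.

\begin{lemma}\label{lem:weak}
Suppose $(U,Y)$ is strongly mixing. For each $M$ there are subgroups $H_1,\ldots,H_M$ of $\G$ such that, as $M\to\infty$,
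\begin{align*}
\frac1M\sum_i\E\,\dist_{H_i}(\pi_i)\to0,\quad
\frac1M\sum_i\log|H_i|\to\bar\Ent(U|Y).
\end{align*}
For any $b=o(M)$, the first limit also holds for $\pi_i^{\rm r}$ and $\pi_i^{\rm e}$.
\end{lemma}
\begin{IEEEproof}
If $\xi$ and the border of $Y_1^M$ are added to the conditioning of $\pi_i^{\rm e}$, the result is a translate $\tilde\pi_i$ of $\pi_i$. The chain rule for mutual information gives
\begin{align*}
\sum_i\E D_{\rm KL}(\tilde\pi_i\|\pi_i^{\rm e})&\le2b\log(q|\mathcal Y|),\\
\sum_i\E D_{\rm KL}(\pi_i^{\rm r}\|\pi_i)&\le2b\log q .
\end{align*}
By Pinsker's inequality, when $b=o(M)$ the three posteriors agree up to translation and an error whose average over $i$ tends to zero. We may therefore pass freely between them.

Let $\pi_i'$ be the posterior of the second segment. Let $\sigma_i$ be the joint law of the $i$th symbols of the two segments, given both pasts and $Y_1^{2M}$. Put $h_{M,i}=\E\Ent(\pi_i)$. By \eqref{eqn:transform},
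\begin{align}\label{eqn:super}
2h_{M,i}-h_{2M,2i-1}-h_{2M,2i}=\E D_{\rm KL}(\sigma_i\|\pi_i\otimes\pi_i').
\end{align}
So the entropies along a uniformly random sequence of minus and plus steps form a bounded supermartingale. It converges in $L^1$, and hence the average of $|h_{2M,2i-1}-h_{M,i}|$ tends to zero. The average of $h_{M,i}$ is $\Ent(U_1^M|Y_1^M)/M\to\bar\Ent(U|Y)$, so the average of \eqref{eqn:super} also tends to zero.

For independent $A\sim\pi$ and $A'\sim\pi'$, define
\begin{align*}
\Phi(\pi,\pi')=\Ent(A-A')-\tfrac12\Ent(A)-\tfrac12\Ent(A')\ge0 .
\end{align*}
Pinsker's inequality and the uniform continuity of entropy now show that the average of $\E\Phi(\pi_i,\pi_i')$ tends to zero.

If $\Phi(\pi,\pi')=0$, then $\Ent(A-A')=\Ent(A)=\Ent(A')$. By strict concavity, each of $\pi,\pi'$ is invariant under the group generated by the differences of the support of the other. These two groups therefore coincide, and both distributions are uniform on cosets of this group. By compactness, the average of
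\begin{align*}
\E\min_H\big(\dist_H(\pi_i)+\dist_H(\pi_i')\big)
\end{align*}
tends to zero.

It remains to show that the minimizing subgroup is nearly deterministic. Take $b\to\infty$ with $b=o(M)$. Let $L_i$ minimize $\dist_H(\pi_i^{\rm e})$, with ties broken by a fixed rule, and define $L_i'$ likewise for the second segment. Uniform distributions on cosets of distinct subgroups are at distance at least $1/2$. Hence the average of $P(L_i=L_i')$ tends to one. The two interiors are separated by $2b$ positions, so
\begin{align*}
P(L_i=L_i')&\le\sum_{H\le\G}\big(P(L_i=H)^2+\alpha(2b)\big)\\
&\le\max_HP(L_i=H)+o(1).
\end{align*}
Let $H_i$ attain this maximum. The first limit follows, and it implies the second by uniform continuity of entropy.
\end{IEEEproof}

Now let $N=MJ$ with $J=2^w$, and regard the $J$ segments as the leaves of a binary tree. The transform of length $N$ is obtained by transforming each segment and then, for each $i$, transforming the vector of $i$th symbols of the segments. Its indices are thus the pairs $(i,c)$ with $c\in\{-,+\}^w$, in lexicographic order. Here $c_s$ is the step taken at height $s$. We write $\bar c$ for $c$ with all signs reversed.

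\begin{definition}
Given $y\in\mathbb R^J$, assign $y_j$ to leaf $j$. Assign to a node at height $s$ the maximum of the values of its children if $c_s=-$, and their average if $c_s=+$. The value of the root is denoted by $\val yc$. Let $W_s=2^{\#\{t\le s:\,c_t=+\}}$, and put
\begin{align*}
W(c)=W_w,\qquad\Lambda(c)=\sum_{s:\,c_s=-}1/W_s .
\end{align*}
\end{definition}

The map $y\mapsto\val yc$ is monotone and subadditive, and it commutes with increasing affine maps. Its value on a unit vector is $1/W(c)$. For a uniformly random $c$,
\begin{align}\label{eqn:Lambda}
\E\Lambda(c)\le\sum_{s\ge1}\tfrac12\left(\tfrac34\right)^{s-1}=2 .
\end{align}
The next lemma is a form of the usual recursion for the rate of polarization \cite{at} that allows unequal leaves.

\begin{lemma}\label{lem:tree}
1) Attach nonnegative numbers to the nodes of the tree. Suppose that each is at most the product of those of its children at a plus step of $c$, and at most their sum at a minus step. If the number at leaf $j$ is at most $2^{y_j}$, then the number at the root is at most $2^{W(c)(\Lambda(c)+\val yc)}$.

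2) If $e_1,\ldots,e_J$ are independent bits with $P(e_j=1)\le p<1$, then
\begin{align*}
P(\val ec\ge t)\le\big(2^{\Lambda(c)+1}p^t\big)^{W(c)} .
\end{align*}
\end{lemma}
\begin{IEEEproof}
For a number $z$ at height $s$, consider $(\log z)/W_s$. At a plus step this is at most the average of the corresponding quantities for the children. At a minus step it is at most their maximum plus $1/W_s$. This proves 1).

For 2), attach $\E p^{-W_sx}$ to a node at height $s$ with value $x$. By independence these numbers satisfy the hypothesis of 1), with all $y_j=1$. Markov's inequality completes the proof.
\end{IEEEproof}

Under (A), the coefficient $\beta(k)$ may decrease too slowly to be useful. The following lemma trades it for the increment of a monotone function, which is small at most scales. The \emph{affinity} of two probability measures is $\int\sqrt{dP\,dQ}$. For an $\ell$-stationary process $Z$, let $\rho(k)$ be the affinity between the law of $(Z_{\le0},Z_{>k})$ and the product of its marginals. Then $\rho$ is nondecreasing and $1-\beta(k)\le\rho(k)\le1$.

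\begin{lemma}\label{lem:regular}
Let $Z$ be $\ell$-stationary on a finite alphabet. Let $b<N/2$ and $N$ be multiples of $\ell$, suppose $\beta(N)\le1/24$, and put $\Delta=\rho(N)-\rho(b)$. There is a law $Q$ for $Z_{b+1}^{N-b}$ such that:
\begin{enumerate}
\item $Q$ is within $13\beta(N)+76\sqrt\Delta$ of the true law;
\item for every multiple $s$ of $\ell$ in $[b,N-2b]$, the $Q$-law of $(Z_{b+1}^s,Z_{s+b+1}^{N-b})$ is within $240\sqrt\Delta$ of the product of its marginals.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $\beta=\beta(N)$ and $\eta=2\sqrt\Delta$. Let $x$ and $y$ denote values of $Z_{\le0}$ and $Z_{>N}$. Let $\mu$ be their joint law, $\nu$ the product of their laws, and $\varphi$ the density of the part of $\mu$ that is absolutely continuous with respect to $\nu$. Let $\Gamma$ be the set where $1/2\le\varphi\le2$, with a $\nu$-null carrier of the singular part removed. Then $\nu(\Gamma^c)\le3\beta$.

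Fix a multiple $s$ of $\ell$ in $[0,N-b]$. Compare the law of $(Z_1^s,Z_{s+b+1}^N)$ given $(x,y)$ with the product of the law of $Z_1^s$ given $x$ and the law of $Z_{s+b+1}^N$ given $y$. Let $A_s(x,y)$ be their affinity and $t_s(x,y)$ their total variation distance. By $\ell$-stationarity,
\begin{align*}
\rho(b)=\int\sqrt\varphi\,A_s\,d\nu,\qquad\rho(N)=\int\sqrt\varphi\,d\nu .
\end{align*}
Hence $\int_\Gamma(1-A_s)\,d\nu\le\sqrt2\Delta$. Since $t_s\le\sqrt{2(1-A_s)}$, we obtain
\begin{align}\label{eqn:cut}
\int_\Gamma t_s\,d\nu\le\eta .
\end{align}

Let $P_{xy}$, $P_x$ and $P_y$ be the conditional laws of $Z_{b+1}^{N-b}$. Taking $s=N-b$ and $s=0$ in \eqref{eqn:cut} gives
\begin{align*}
\int_\Gamma\TV(P_{xy},P_x)\,d\nu\le\eta,\qquad\int_\Gamma\TV(P_{xy},P_y)\,d\nu\le\eta .
\end{align*}
Thus $P_{xy}$ is nearly a function of $x$ alone and nearly a function of $y$ alone. We deduce that it is nearly constant.

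Let $\Gamma_x$ be the section of $\Gamma$ at $x$. Let $\delta(x)$ be the integral of $\TV(P_x,P_y)$ over $y\in\Gamma_x$, so that $\E\delta\le2\eta$. Let $\mathcal A$ be the set of $x$ for which $\Gamma_x$ has probability at least $2/3$. Its complement has probability at most $9\beta$. Choose $x_0\in\mathcal A$ with $\delta(x_0)\le4\eta$, and set $Q=P_{x_0}$. For $x\in\mathcal A$, the set $\Gamma_x\cap\Gamma_{x_0}$ has probability at least $1/3$. Averaging the triangle inequality over it gives
\begin{align*}
\TV(P_x,Q)\le3\big(\delta(x)+\delta(x_0)\big).
\end{align*}
Put $\Gamma'=\Gamma\cap\{x\in\mathcal A\}$. Then $\nu(\Gamma')\ge1-12\beta\ge1/2$, $\mu(\Gamma')\ge1-13\beta$, and
\begin{align}\label{eqn:constant}
\int_{\Gamma'}\TV(P_{xy},Q)\,d\nu\le19\eta .
\end{align}
Since $\mu\le2\nu$ on $\Gamma'$, integrating with respect to $\mu$ proves 1). For each $s$, \eqref{eqn:cut} and \eqref{eqn:constant} provide a point of $\Gamma'$ at which $t_s+\TV(P_{xy},Q)\le40\eta$. The law in 2) is therefore within $40\eta$ of some product law, and hence within $120\eta$ of the product of its own marginals.
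\end{IEEEproof}

\subsection{Simultaneous Control of the Indices}
\begin{lemma}\label{lem:key}
Let $Z$ be an $\ell$-stationary finite-alphabet process satisfying (A) or (B), and let $\epsilon>0$. There are constants $L,\delta>0$, a set $\mathcal N$ with the properties stated in Theorem~\ref{thm:source}, and for each $n\in\mathcal N$ a segment length $M$, a border $b$ and a set $\mathcal C\subseteq\{-,+\}^w$, where $M2^w=2^n$, such that the following hold as $n\to\infty$ in $\mathcal N$.
\begin{enumerate}
\item $M\to\infty$ and $b/M\to0$. Under (B), $b=0$ and $M\le\log n$.
\item $|\mathcal C|\ge(1-\epsilon)2^w$. Every $c\in\mathcal C$ has $\bar c\in\mathcal C$, $\Lambda(c)\le L$ and $W(c)\ge2n$.
\item Let $\zeta_j$ be the restriction of $Z$ to the interior of segment $j$, and let the $\omega_j$ be i.i.d.\ and independent of $Z$. For $i\le M$, let $e_i$ be a vector of bits of the form $e_{ij}=\phi_i(\zeta_j,\omega_j)$, with $P(e_{ij}=1)\le\delta$. Then, uniformly in the functions $\phi_i$,
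\begin{align*}
P\big(\val{e_i}c<1/2\text{ for all }i\le M,\ c\in\mathcal C\big)\to1 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof under (A)]
Fix $a\in(0,1)$ and set
\begin{align*}
m=\lceil32/a\rceil,\qquad v=\lceil(a/8)\log n\rceil,\qquad w=mv .
\end{align*}
Then $n^4\le J=2^w\le n^{O(1)}$. Put $M=N/J$, $b=N/J^2$ and $\Delta_n=\rho(N)-\rho(b)$. Let $\mathcal N$ consist of the large $n$ with $\Delta_n\le n^{-a}$.

Since $\rho$ is monotone and bounded, and $w=O(\log n)$, telescoping gives $\sum_{n\le k}\Delta_n=O(\log k)$. So only $O(k^a\log k)$ integers up to $k$ lie outside $\mathcal N$. If $\beta(k)=O((\log k)^{-a'})$, we choose $a<a'$. Then $\Delta_n\le\beta(b)\le n^{-a}$ for all large $n$.

Cut $c$ into $m$ pieces of length $v$, and let $c^{(r)}$ be what remains when the first $r$ pieces are deleted. Let $\mathcal C$ be the set of $c$ such that each piece contains at least $v/3$ signs of each kind, and $\Lambda(c^{(r)}),\Lambda(\bar c^{(r)})\le L$ for $0\le r<m$. By \eqref{eqn:Lambda}, the excluded fraction is at most $4m/L+o(1)$. This is below $\epsilon$ for $L=8m/\epsilon$ and large $n$. Also $W(c)\ge J^{1/3}\ge2n$. Put $t=1/(2m)$ and choose $\delta$ so that
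\begin{align}\label{eqn:delta}
2^{L+1}(2\delta)^t\le1/2 .
\end{align}

By Lemma~\ref{lem:regular}, it suffices to prove 3) when the interiors have the law $Q$. Under $Q$, each $e_{ij}$ equals one with probability at most $2\delta$ for large $n$. Keep only the heights $0,v,\ldots,mv$ of the tree, so that each internal node has $2^v$ children. Apply part 2) of Lemma~\ref{lem:regular} at the boundaries between children. It shows that the $Q$-law of the interiors below any node is within
\begin{align*}
p_n=240\cdot2^v\sqrt{\Delta_n}=O(n^{-3a/8})
\end{align*}
of the product of the corresponding laws for its children.

We generate a sample of $Q$ from the leaves upward, by a tree version of Berbee's coupling \cite{berbee}. Draw independent $\zeta_j^*$ with the $Q$-marginals. At each node, concatenate the outputs of the children, which are independent. Then use a maximal coupling, with fresh randomness, to produce an output with the $Q$-law of that node. Call the node \emph{altered} if its output differs from its input. This has probability at most $p_n$. Distinct nodes of the same height are altered independently, because they use disjoint randomness.

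Let $e^*_{ij}=\phi_i(\zeta_j^*,\omega_j)$, and let $z^{(r)}$ be the indicator vector of the altered nodes of height $rv$. With probability at least $1-p_n$ the root is not altered. In that case monotonicity and subadditivity give
\begin{align}\label{eqn:decomp}
\val{e_i}c\le\val{e_i^*}c+\sum_{r=1}^{m-1}\val{z^{(r)}}{c^{(r)}} .
\end{align}
By Lemma~\ref{lem:tree} and \eqref{eqn:delta}, the first term is at least $t$ with probability at most $2^{-W(c)}\le N^{-2}$, and there are at most $N$ pairs $(i,c)$. Once $p_n\le2\delta$, each of the other terms is at least $t$ with probability at most $2^{-2^{v/3}}\le2^{-n^{a/24}}$. These terms do not depend on $i$, so there are only $mJ=n^{O(1)}$ of them in all. Hence, with probability tending to one, every term on the right of \eqref{eqn:decomp} is below $t$ for all $i$ and all $c\in\mathcal C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof under (B)]
Let $b=0$, and let $M$ be the largest power of two not exceeding $\log n$. Let $r_0$ be a large constant. For $r\ge r_0$ put $v_r=\lceil6\log r\rceil$ and $J_r=2^{v_r}$, so that $16\le J_r\le2r^6$ and $J_{r+1}\le2J_r$. Cut $c$ into pieces of lengths $v_{r_0},\ldots,v_{s-1}$, followed by a remainder shorter than $v_s$.

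Let $\mathcal C$ be the set of $c$ such that piece $r$ has at least $v_r/5$ signs of each kind for $r_0\le r<s$, and $\Lambda(c),\Lambda(\bar c)\le L$. By the Chernoff bound and \eqref{eqn:Lambda}, the excluded fraction is at most
\begin{align*}
2\sum_{r\ge r_0}2^{-v_r/4}+4/L,
\end{align*}
which is below $\epsilon$ for large $r_0$ and $L$. Moreover $W(c)\ge2^{(w-v_s)/5}\ge2n$ for large $n$.

Put $t_{r_0}=0$ and $t_{r+1}=t_r+2\cdot2^{-v_r/5}$. For large $r_0$, all $t_r$ are below $1/2$. The nodes of \emph{stage $r$} are those of height $v_{r_0}+\cdots+v_{r-1}$. Let $N_r$ be the number of time positions below such a node. Fix $i$, and call a node of stage $r$ \emph{heavy} if its value for the vector $e_i$ exceeds $t_r$ for some $c\in\mathcal C$. Let $p_r$ be the probability of this event.

Suppose a node of stage $r+1$ has at most two heavy descendants of stage $r$. All values lie in $[0,1]$, so by subadditivity its value is at most $t_{r+1}$. A heavy node of stage $r+1$ therefore has two heavy descendants of stage $r$ that are not adjacent. Consequently
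\begin{align}\label{eqn:pair}
p_{r+1}\le J_r^2\big(p_r^2+\alpha(N_r)\big).
\end{align}
Since $M\to\infty$ and $v_r\to\infty$, we have $\inf_{r\ge r_0}(\log N_r)/r\to\infty$ as $n\to\infty$. By (B), for large $n$ we thus have $\alpha(N_r)\le J_r^{-5}/16$ for all $r$. Take $\delta=J_{r_0}^{-3}$. If $p_r\le J_r^{-3}$, then \eqref{eqn:pair} gives $p_{r+1}\le J_r^{-3}/8\le J_{r+1}^{-3}$. So this bound holds at every stage.

There are at most $J_s$ nodes of stage $s$. The probability that one of them is heavy for some $i$ is at most $MJ_s^{-2}$. This tends to zero, because $s$ is of order $n/\log n$. If none is heavy, then $\val{e_i}c\le t_s<1/2$ for all $i$ and all $c\in\mathcal C$.
\end{IEEEproof}

For the rest of this subsection, fix $Z$ and the objects given by Lemma~\ref{lem:key}. Let $(U_t,Y_t)$ be a function of $Z_t$, and let $H_i$ be the subgroups of Lemma~\ref{lem:weak}. From now on $V$ is the transform of $U_1^N$. Put
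\begin{align*}
\theta=4^{-L-1},\qquad\delta'=\min\{1/5,\ \delta\theta/q\}.
\end{align*}

\begin{definition}
An index $i\le M$ is \emph{polarized} if $\E\,\dist_{H_i}\le\delta'$ for each of $\pi_i$, $\pi_i^{\rm r}$ and $\pi_i^{\rm e}$. An index $(i,c)$ is \emph{usable} if $i$ is polarized and $c\in\mathcal C$.
\end{definition}

By Lemma~\ref{lem:weak}, all but $o(M)$ indices $i$ are polarized.

\begin{lemma}\label{lem:nest}
If $i$ is polarized with subgroup $K$ for side information $Y$, and with subgroup $H$ for constant side information, then $K\le H$.
\end{lemma}
\begin{IEEEproof}
The coset modulo $H$ of the $i$th symbol of a segment can be guessed from the earlier symbols with probability at least $1-\delta'$. If $K\not\le H$, a coset of $H$ contains at most half of any coset of $K$. No guess then succeeds with probability above $1/2+\delta'$, even with the help of $Y$. This contradicts $\delta'\le1/5$.
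\end{IEEEproof}

The next proof uses weighted hard decisions, as in generalized minimum distance decoding of Reed--Muller codes \cite{sb}.

\begin{lemma}\label{lem:decode}
For each usable index $(i,c)$, the coset $V_{(i,c)}+H_i$ can be guessed from $Y_1^N$ and the earlier symbols of $V$, in such a way that all guesses are correct with probability tending to one. Under (B), the guesses take $O(N\log N)$ operations in total.
\end{lemma}
\begin{IEEEproof}
The earlier symbols of $V$ determine the first $i-1$ symbols of each segment. The decoder draws $\xi$ independently for each segment. It computes $\pi_i^{\rm e}$, picks the most likely coset of $H_i$, and subtracts the contribution of $\xi$. Let $e_{ij}$ indicate that this guess is wrong in segment $j$. These bits have the form required in Lemma~\ref{lem:key}, and $P(e_{ij}=1)\le\delta'\le\delta$.

Give each leaf guess the weight $1$, and pass guesses in $\G/H_i$ up the tree. Suppose the children of a node have weights $\lambda$ and $\lambda'$.
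\begin{itemize}
\item At a minus step, output the difference of their guesses, with weight $\min(\lambda,\lambda')$.
\item At a plus step the true difference is known from the earlier symbols, so each child yields a guess for the right symbol. If the two agree, output this guess with weight $(\lambda+\lambda')/2$. Otherwise output the heavier one, with weight $|\lambda-\lambda'|/2$.
\end{itemize}
Define the loss of a guess of weight $\lambda$ to be $(1-\lambda)/2$ if it is right and $(1+\lambda)/2$ if it is wrong.

At a minus step, the loss is at most the larger loss of the children. Equality holds when both are right. Otherwise the loss is at most $(1+\min(\lambda,\lambda'))/2$, which is at most the loss of a wrong child. At a plus step, the loss equals the average loss of the children, except when both are wrong and disagree, in which case it is no larger. The loss at leaf $j$ is $e_{ij}$. So the loss at the root is at most $\val{e_i}c$, and the guess is right if this is below $1/2$. Now apply Lemma~\ref{lem:key}, and fix the vectors $\xi$ by averaging.

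Under (B) we have $M\le\log n$, so the leaf guesses can be read from tables of size $n^{O(1)}$. As in ordinary successive cancellation, each symbol of each node is processed once, at constant cost.
\end{IEEEproof}

\begin{lemma}\label{lem:encode}
Suppose that, given $Y$, the cells of $U$ are independent, and the law of each depends only on the same cell of $Y$. Let $P$ be the law of $(Y_1^N,V)$. Define $\tilde P$ by drawing $Y_1^N$ and then drawing the symbols of $V$ in order from their posteriors under $P$, except that on a given set of usable indices $(i,c)$ the posterior is first averaged over translations by $H_i$. Then $\TV(P,\tilde P)\to0$.
\end{lemma}
\begin{IEEEproof}
Posteriors given impossible pasts may be defined arbitrarily. Condition on $Y_1^N=y$, fix a usable $(i,c)$, and write $\kappa=\kappa_{H_i}$. To a node at height $s$, attach the expectation $z$ of $\kappa$ of the posterior of its symbol $(i,c_1,\ldots,c_s)$.

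The two children of a node are independent given $y$. Let $\pi',\pi''$ be their posteriors, and let $\mu',\mu''$ be the largest $H_i$-invariant measures below them. Under the difference map, both $\mu'\otimes\pi''$ and $(\pi'-\mu')\otimes\mu''$ have invariant images. Their total mass is $1-\kappa(\pi')\kappa(\pi'')$. Hence $z\le z'z''$ at a minus step.

The measure $\mu'\otimes\mu''$ is invariant under adding the same element of $H_i$ to both coordinates, and this operation preserves the difference. After conditioning on the difference, it therefore gives an invariant measure below the posterior of the second coordinate. The expected mass of this measure is $(1-\kappa(\pi'))(1-\kappa(\pi''))$. Hence $z\le z'+z''$ at a plus step.

By convexity, the number at a leaf is at most $\E[\kappa(\pi_i^{\rm r})\mid y]$. The border is a union of cells, and its revealed symbols only translate the transform. So this bound depends only on the interior of $y$ in that segment. Its mean is at most $q\delta'$. Let $e_{ij}$ indicate that it exceeds $\theta$ in segment $j$. Then $P(e_{ij}=1)\le\delta$, and the number at leaf $j$ is at most $\theta^{1-e_{ij}}$.

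By Lemma~\ref{lem:key}, with probability tending to one, $y$ is such that $\val{e_i}{\bar c}<1/2$ for all usable $(i,c)$. For such $y$, part 1) of Lemma~\ref{lem:tree}, applied to $\bar c$, bounds the number at the root by
\begin{align*}
\big(2^L\theta^{1/2}\big)^{W(\bar c)}=2^{-W(\bar c)}\le N^{-2}.
\end{align*}
A distribution $\pi$ is within $\kappa(\pi)$ of its average over $H_i$, since both dominate the same invariant measure. Coupling the two procedures symbol by symbol shows that their laws given $y$ are within $N\cdot N^{-2}$ of each other.
\end{IEEEproof}

The last lemma allows the guesses of Lemma~\ref{lem:decode} to be replaced by the usual successive cancellation decisions.

\begin{lemma}\label{lem:map}
Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be $\sigma$-fields such that $V_k$ is $\mathcal F_{k+1}$-measurable. Suppose some $\mathcal F_k$-measurable guesses of the $V_k$ are all correct with probability $1-p$. Then the maximum posterior guesses given $\mathcal F_k$ are all correct with probability at least $1-2p$.
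\end{lemma}
\begin{IEEEproof}
Let $B_k\in\mathcal F_k$ be the event that both rules are right before time $k$ and disagree at time $k$. These events are disjoint. On $B_k$, the first rule is right at time $k$ with conditional probability at most $1/2$. So the probability that only the second rule ever errs is at most the sum over $k$ of the probability that $B_k$ occurs and the first rule errs at time $k$. This sum is at most $p$.
\end{IEEEproof}

\subsection{Source Coding: Proof of Theorem~\ref{thm:source}}
Choose a power of two $\ell$ with $R_\ell(D)\le R(D)+\gamma/2$. Generate $U$ by applying a minimizing test channel independently to each cell of $X$. Apply Lemma~\ref{lem:key} to $Z=(U,X)$, with $\epsilon\log q\le\gamma/4$. Let $K_i$ be the subgroups for $U$ with side information $X$, and $H_i$ those for $U$ with constant side information.

To an index $k=(i,c)$ that is usable in both senses, assign the pair $(K,H)=(K_i,H_i)$. This pair is nested by Lemma~\ref{lem:nest}. To every other index assign $(K,H)=(\{0\},\G)$.

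\subsubsection{Encoding and Decoding}
The frozen components $[v_k]_K$ are independent, uniform and known to both parties. The encoder draws the coset $v_k+K$ from its posterior given $x_1^N$ and $v_1^{k-1}$. This determines the other two components in \eqref{eqn:split}. The encoder sends $[v_k]_{T_{K\le H}}$.

The decoder takes for $\hat v_k$ the most likely element of
\begin{align*}
[v_k]_K+[v_k]_{T_{K\le H}}+T_H
\end{align*}
given $\hat v_1^{k-1}$. Under (B) it takes instead the unique element of this set that lies in the coset of $H$ guessed in Lemma~\ref{lem:decode}. It outputs the vector whose transform is $\hat v$.

By Lemma~\ref{lem:weak}, the rate is at most
\begin{align*}
\bar\Ent(U)-\bar\Ent(U|X)+\epsilon\log q+o(1).
\end{align*}
We have $\bar\Ent(U)\le\Ent(U_1^\ell)/\ell$ and $\bar\Ent(U|X)=\Ent(U_1^\ell|X_1^\ell)/\ell$. So the rate is at most $R(D)+\gamma$ for large $n$. Since the cells of $U$ are independent given $X$, the usual recursion computes the encoder's posteriors in $O(N\log N)$ operations. The implied constant depends on $\ell$ and $q$.

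\subsubsection{Error Analysis}
We use the change of measure of \cite{korada}. Consider the event that $\hat v\ne v$, or that the vector with transform $v$ has distortion above $D+\gamma$. This event is determined by $(x_1^N,v)$.

Under $P$, the first decoding error occurs with a correct past. So $P(\hat V\ne V)\to0$ by Lemmas~\ref{lem:decode} and~\ref{lem:map}. The distortions of the cells form a bounded, stationary, strongly mixing sequence with mean at most $D$. So $P(d(X_1^N,U_1^N)>D+\gamma)\to0$.

The encoder produces the law $\tilde P$ of Lemma~\ref{lem:encode}, with side information $X$ and subgroups $K_i$. The event therefore has vanishing probability for the actual code as well. By averaging, the frozen components and the encoder's random numbers can be fixed without increasing this probability. This proves Theorem~\ref{thm:source}.

\section{The Channel Coding Problem}
The same lemmas give the result for channels.

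\begin{theorem}\label{thm:channel}
Consider the channel \eqref{eqn:channel} with stationary noise satisfying (A) or (B), and let $\gamma>0$. There is a set $\mathcal N$ of positive integers of density one with the following property. For each $n\in\mathcal N$, a nested polar code over $\G$ of length $N=2^n$, followed by a polar code of length at most $\gamma N$, has overall rate at least $C-\gamma$. Its block error probability tends to zero along $\mathcal N$. The last two assertions of Theorem~\ref{thm:source} hold here too, with the mixing coefficients of the noise.
\end{theorem}

The second block carries the few symbols that the decoder cannot infer, as in \cite{nested}. We may assume $C>0$. Choose a power of two $\ell>r$ with $C_\ell>\max(0,C-\gamma/2)$. The receiver replaces the first $r$ outputs of each cell by a constant, and from now on $Y$ denotes the resulting process. Each cell of $Y$ then depends only on the input and noise in the same cell. If the input cells are i.i.d., the process $(X,Y)$ is $\ell$-stationary and inherits the mixing condition of the noise. Moreover,
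\begin{align}\label{eqn:inforate}
\bar\Ent(X)-\bar\Ent(X|Y)\ge I(X_1^\ell;Y_1^\ell)/\ell .
\end{align}

\subsection{The Auxiliary Code}
For uniform inputs, the right side of \eqref{eqn:inforate} is some number $I_0$. It is positive because $C_\ell>0$ and the uniform distribution has full support. Apply Lemma~\ref{lem:key} to $(X,Y)$ with $\epsilon=1/2$. At a usable index, freeze the component in $H_i$ and use the component in $T_{H_i}$ as message. Freeze all other symbols entirely.

With uniform frozen values and a uniform message, the input is exactly uniform. By Lemmas~\ref{lem:decode} and~\ref{lem:map}, the error probability tends to zero along a set $\mathcal N_0$ of exponents. By Lemma~\ref{lem:weak}, the rate is eventually at least $I_0/3$.

\subsection{Encoding and Decoding}
Now let the input cells be i.i.d.\ with a law attaining $C_\ell$. Fix a large integer $u$, and then $\epsilon>0$ with
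\begin{align}\label{eqn:aux}
2\epsilon\log q\le2^{-u}I_0/3 .
\end{align}
Apply Lemma~\ref{lem:key} to $(X,Y)$, obtaining a set $\mathcal N_1$. Let $\mathcal N$ consist of the large $n\in\mathcal N_1$ with $n-u\in\mathcal N_0$. It has density one, and it contains all large integers if $\mathcal N_0$ and $\mathcal N_1$ do.

Let $K_i$ be the subgroups for $X$ with side information $Y$, and $H_i$ those for $X$ with constant side information. At an index $k=(i,c)$ that is usable in both senses, $K_i\le H_i$ by Lemma~\ref{lem:nest}, and we use \eqref{eqn:split} for this pair. The component $[v_k]_{K_i}$ is frozen to a uniform value. The component $[v_k]_{T_{K_i\le H_i}}$ is part of the message. The coset $v_k+H_i$ is drawn from its posterior given $v_1^{k-1}$.

At each remaining index, the whole symbol is drawn from its posterior. There are at most $2\epsilon N$ such symbols for large $n$. By \eqref{eqn:aux} they fit into a message of the auxiliary code of length $2^{-u}N$. A shared uniform offset is added to this message to make it uniform.

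The receiver decodes the auxiliary block first. It then recovers the other symbols in order, taking the most likely value with the known frozen component. Under (B) it uses the guesses of Lemma~\ref{lem:decode} instead, and the total complexity is $O(N\log N)$ as before.

By Lemma~\ref{lem:weak} and \eqref{eqn:inforate}, the overall rate is at least
\begin{align*}
\frac{(1-\epsilon)C_\ell-o(1)}{1+2^{-u}} .
\end{align*}
For sufficiently large $u$, we have $2^{-u}\le\gamma$ and this rate eventually exceeds $C-\gamma$.

\subsection{Error Analysis}
The input of the auxiliary block is uniform and independent of the noise. By stationarity, this block is decoded correctly with probability tending to one.

Consider next the event that the main block is decoded wrongly when the auxiliary symbols are supplied correctly. It is determined by the input and output of the main block. If the input cells are i.i.d., its probability vanishes by Lemmas~\ref{lem:decode} and~\ref{lem:map}. The actual input has the law $\tilde P$ of Lemma~\ref{lem:encode}, with constant side information and subgroups $H_i$. Passing both laws through the channel does not increase their distance, so the probability vanishes for the actual input too.

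A union bound over the two events, followed by fixing all random choices of the code by averaging, proves Theorem~\ref{thm:channel}.

\section{Polar Codes Can Fail for Bernoulli Noise}
A stationary process is \emph{Bernoulli} if it is a shift-equivariant measurable function of an i.i.d.\ process. Such processes are ergodic and mixing, so they have no periodic component. Every finite-alphabet stationary weak Bernoulli process is Bernoulli \cite{shields}.

Consider the erasure channel over $\G$ whose erasures are indicated by a stationary ergodic process $S$. Its capacity is $P(S_1=0)\log q$, attained by uniform inputs. For this input distribution no shaping is needed, and a nested polar code is an ordinary multilevel polar code. It freezes the component of $v_k$ in some subgroup $H_k$ and uses the rest as message.

\begin{theorem}\label{thm:counter}
Let $q\ge2$. For every $\gamma>0$ there is a Bernoulli erasure process with $P(S_1=1)\le\gamma$ such that the following holds for every $R>0$. Every uniform-input polar code over $\G$ of length $2^n$ and rate at least $R$ has block error probability at least $1/2-o(1)$ as $n\to\infty$, under successive cancellation with ties broken at random.
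\end{theorem}

\subsection{Construction}
For each integer $m\ge m_0$ let $d_m=4^m$. For an $m$-element set $B\subseteq\{0,\ldots,d_m-1\}$, let $E_B$ be the set of integers whose residue modulo $4^{d_m}$ has base-4 digit $0$ or $1$ in every place of $B$. This set has density $2^{-m}$.

We define independent layers of erasures, one for each $m$. In layer $m$, mark each time independently with probability $4^{-d_{m+1}}/m$. Give each mark an independent uniform set $B$ and an independent uniform phase $s$ modulo $4^{d_m}$. Let $t_0\le t$ be the last mark up to time $t$. The layer erases time $t$ if $t-t_0+s\in E_B$, where $B$ and $s$ belong to that mark.

Let $S_t=1$ if some layer erases time $t$. Then $S$ is Bernoulli, and $P(S_t=1)\le2^{1-m_0}\le\gamma$ for large $m_0$.

\subsection{Error Analysis}
We use the tree with $M=1$, so that the indices are the strings $c\in\{-,+\}^n$.

Suppose $\val{S_1^N}c=1$. We claim that for every $g\in\G$ there is a vector supported on the erasures whose transform is zero before index $c$ and equals $g$ at $c$. This follows by induction from \eqref{eqn:transform}. At a minus step one half has value one; use its vector for $g$ or $-g$ as appropriate, and zero in the other half. At a plus step both halves have value one; use their vectors for $g$. Consequently all values of $v_c$ are equally likely to the decoder, even with a correct past. If $H_c\ne\G$, the decoder fails with probability at least $1/2$.

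Let $\mathcal I=\{c:H_c\ne\G\}$. This set has density at least $\tau=R/\log q$. It remains to show that, with probability tending to one, some $c\in\mathcal I$ has $\val{S_1^N}c=1$.

Choose $m$ with $2d_m\le n<2d_{m+1}$. With probability at least $1-1/m$, layer $m$ has no mark in $[1,N]$. It then erases a translate of $E_B$ throughout the block, with $B$ uniform. For $u\in B$, the corresponding condition on $t-1$ is that it lie in an arc of length $2\cdot4^u$ modulo $4^{u+1}$. Such an arc contains all residues with some particular digit in place $u$. So the erasures include all $t$ for which the binary digits $2u$ and $2u+1$ of $t-1$, for $u\in B$, take certain prescribed values. Put
\begin{align*}
A_u=\{c:\ c_{2u+1}=c_{2u+2}=-\}.
\end{align*}
Then $\val{S_1^N}c=1$ for every $c\in\bigcap_{u\in B}A_u$.

For uniform $c$, the events $A_u$ are independent and have probability $1/4$. If a set $\mathcal I'$ has density $\tau'$, Bessel's inequality gives
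\begin{align*}
\sum_u\big(P(A_u\mid\mathcal I')-\tfrac14\big)^2\le\frac3{16\tau'} .
\end{align*}
Hence, for all but at most $12/\tau'$ values of $u$, the set $\mathcal I'$ has relative density at least $\tau'/2$ in $A_u$. Draw the elements of $B$ one at a time, and apply this bound each time within the subcube defined by the previous draws. The probability that $\mathcal I$ misses $\bigcap_{u\in B}A_u$ is at most
\begin{align*}
\sum_{j=0}^{m-1}\frac{12\cdot2^j}{\tau(d_m-m)}\le\frac{12\cdot2^m}{\tau(4^m-m)} .
\end{align*}
This tends to zero as $n\to\infty$, which proves Theorem~\ref{thm:counter}.

\end{document}
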